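# Exact Rates for Value Iteration with Approximate Bellman Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the fixed point of a $\gamma$-contraction on a Hilbert space, such as the value function of a policy, can be found when each Bellman error is observed with relative error $\alpha$. We determine the exact rate for all $\gamma,\alpha<1$. The minimax error after $N$ observations lies between $\rho^N$ and a constant multiple of $\rho^N$, where $\rho<1$ is given by elliptic integrals and is symmetric in $\gamma$ and $\alpha$. The upper bound holds for nonlinear contractions, and is attained by weighting each observation according to its age. The lower bound holds for all randomized algorithms. We also find the exact rates for reversible chains and for maps that contract only towards their fixed point.

## 1 Introduction

Many algorithms in reinforcement learning improve a value estimate by moving along an approximation of its Bellman error. The approximation may be a regression fit, a generated feature or a compressed vector, and its inaccuracy is often proportional to the Bellman error itself. Parr et al. [1] showed that progress is possible when the angle between the two is less than $\arccos\gamma$. For a relative error $\alpha$, this condition reads $\alpha^2+\gamma^2<1$. Optimization methods have been studied under the same error model [2], and the known guarantee for nonlinear equations needs an error of the same small order [3].

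With exact observations, the best possible rate is $\gamma$, and exactly optimal methods are known [4, 5]. With relative errors, the best rate has remained open. Vasin and Gasnikov [6] recently asked for it in the special case of quadratic objectives.

In this work, we find the exact rate at every discount factor and every error level. It is a conformal invariant of the product of two discs, one describing the operator and the other describing the error. The same conformal map defines both an algorithm and a hard instance, and their errors agree up to a factor independent of the number of steps.

The result has three consequences. Nonlinear contractions are no harder than affine ones. Refitting the weights of the generated features, even with a complete model, cannot improve the worst-case rate. Finally, the angle condition is unnecessary for contractions, although it is the exact threshold for maps that contract only towards their fixed point.

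## 2 Notations and Background

We write $\mathcal H$ for a real Hilbert space. We fix $0<\gamma,\alpha<1$ and put
$$a=1-\alpha^2,\qquad b=1-\gamma^2 .$$
An integral sign without limits denotes the average over the unit circle. The complete elliptic integral is $K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$.

### 2.1 Bellman Operators and Relative Errors

A map $\mathcal T:\mathcal H\to\mathcal H$ is a *$\gamma$-contraction* if $\|\mathcal TV-\mathcal TV'\|\le\gamma\|V-V'\|$ for all $V,V'$. The Bellman operator of a policy is such a map in the $L^2$ norm of the stationary distribution, and so is the nonlinear operator of optimal stopping [7]. We denote the fixed point by $V^*$ and the *Bellman error* by $e_V=\mathcal TV-V$.

An algorithm may query any $V$, and receives a vector $\psi$ with
$$\|\psi-e_V\|\le\alpha\|e_V\|. \tag{1}$$
We call such answers *admissible*. They may depend on the whole history. One example is the orthogonal projection of $e_V$ onto any subspace within angle $\arcsin\alpha$ of it.

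The *minimax error* is
$$E_N=\inf\ \sup\ \mathbb E\|\hat V-V^*\| .$$
The infimum is over randomized algorithms that make $N$ queries and output $\hat V$. The supremum is over $\gamma$-contractions of $\ell^2$ with $\|V^*\|\le1$ and over admissible answers.

### 2.2 Methods with Inexact Residuals

Geramifard et al. [8] quantified the angle condition of [1]. They showed that one step with a suitable coefficient reduces the error by the factor $\sin(\arcsin\gamma+\arcsin\alpha)$, provided that the sum of the angles is below $\pi/2$.

Vasin et al. [3] proved that the extragradient method tolerates relative errors of order $\sqrt{\mu/L}$ on $L$-Lipschitz, $\mu$-quasi-strongly monotone equations. Vasin and Gasnikov [6] used potential theory to prove a lower bound for linear-span methods on quadratics. Particular gradient methods have also been analysed under relative errors by semidefinite programming [9] and in the frequency domain [10, 11].

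Our upper bound follows the frequency-domain approach, with a multiplier of the Zames–Falb type [12] in exponentially weighted form [13]. The main step is to find a multiplier for which this analysis loses nothing.

### 2.3 Conformal Maps and Products of Discs

Designing an iteration from the conformal map of the exterior of a spectral set is classical for linear systems [14]. It has also been applied to games and to momentum methods [15, 16]. The set that we need is
$$\mathcal O=\{\lambda u:\ \lambda,u\in\mathbb C,\ |\lambda-1|\le\gamma,\ |u-1|\le\alpha\}.$$
It is known to be bounded by a Cartesian oval [17, 18]. We use the following form of this fact.

**Lemma 1.** *Let $z,g$ be vectors in a real or complex Hilbert space. There is an $f$ with $\|f-z\|\le\gamma\|z\|$ and $\|g-f\|\le\alpha\|f\|$ if and only if*
$$\|g\|^2-2\alpha\gamma\|g\|\|z\|+ab\|z\|^2\le2\,\mathrm{Re}\langle g,z\rangle. \tag{2}$$
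*The set $\mathcal O$ is bounded by an analytic Jordan curve. It meets the real axis in $[\xi_-,\xi_+]$, where $\xi_\pm=(1\pm\alpha)(1\pm\gamma)$.*

Let $p$ map the unit disc conformally onto the exterior of $\mathcal O$, with a pole of negative residue at $0$. This map has real Laurent coefficients and extends analytically across the unit circle. It maps $(0,1]$ increasingly onto $(-\infty,\xi_-]$. We define $\rho=\rho(\gamma,\alpha)\in(0,1)$ by
$$p(\rho)=0 .$$

## 3 Age-Weighted Value Iteration

Value iteration adds up the observed Bellman errors with weight $1$, and its damped version uses a smaller constant. We instead let the weight of an observation change as it gets older. The weights are the Taylor coefficients in
$$\sum_{j\ge1}h_jt^j=-\frac1{p(\rho t)}. \tag{3}$$

> **Algorithm 1: Age-Weighted Value Iteration**
>
> **Input:** discount factor $\gamma$, error level $\alpha$, number of steps $N$.
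> **Output:** the estimate $V_N$.
>
> 1. Set $V_0=0$ and compute $h_1,\dots,h_N$ from (3).
> 2. For $k=0,\dots,N-1$, obtain an admissible answer $\psi_k$ at $V_k$ and set $V_{k+1}=\sum_{j=0}^k h_{k+1-j}\,\psi_j$.

The weights depend only on $\gamma$ and $\alpha$. In the limiting case $\alpha=0$ we have $p(\zeta)=1-\gamma/\zeta$, so $\rho=\gamma$ and every weight equals $1$.

### Worst-Case Analysis

Our main theorem shows that no algorithm has a better rate.

**Theorem 2.** *There is a constant $C$, depending only on $\gamma$ and $\alpha$, such that for every $N\ge0$,*
$$\rho^N\le E_N\le C\rho^N .$$
*More precisely, for every $\gamma$-contraction and all admissible answers, Algorithm 1 satisfies*
$$\|V_N-V^*\|\le\min\left\{C,\ \frac{4(1+\sqrt N)}{\alpha(1-\gamma)(1-\rho)}\right\}\rho^N\|V^*\| .$$
*The lower bound is attained on affine maps. It also holds for methods that know $\mathcal T$, provided that their queries and output are linear combinations of the answers received so far.*

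The last statement covers feature generation from approximate Bellman errors with any rule for refitting the weights, including least-squares temporal difference learning.

The full proof is in the appendix. For the upper bound, we add the inequalities (1) to a weighted sum of the contraction inequalities between all pairs of iterates. On the boundary of $\mathcal O$, the result is a perfect square if the weights come from the Fourier coefficients of $|p|$. The difficulty is to show that these coefficients have the right signs. We do this by continuing $|p|$ analytically into the disc. For the lower bound, we factor multiplication by $p$ into a residual operator and an admissible error, so that each answer reveals only one new Fourier mode.

The rate can be computed without finding the conformal map.

**Theorem 3.** *The number $\rho$ is the unique solution in $(0,1)$ of*
$$\frac{K(\sqrt{1-\rho^2})}{K(\rho)}=\frac{2I_1}{I_0}, \tag{4}$$
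*where*
$$I_1=\int_0^{\xi_-}\frac{dx}{\sqrt{x(a-x)(b-x)}},\qquad I_0=\int_0^\infty\frac{dx}{\sqrt{x(a+x)(b+x)}} .$$
*In particular, $\rho$ is continuous and $\rho(\gamma,\alpha)=\rho(\alpha,\gamma)$. For fixed $\alpha$ and $\gamma\to1$,*
$$1-\rho^2=(16+o(1))\left(\frac{1-\gamma^2}{16(1-\alpha^2)}\right)^{\pi/(2\arccos\alpha)}. \tag{5}$$

Thus the discount factor and the error level are interchangeable. Exchanging them in (5) describes the regime $\alpha\to1$, in which the answers are barely correlated with the Bellman error.

When $\alpha=\gamma$, the right side of (4) equals $(2/\pi)\operatorname{arccosh}(1/\gamma)$, which gives the following values.

| $\alpha=\gamma$ | $1/2$ | $1/\sqrt2$ | $4/5$ |
|---|---|---|---|
| One-step factor of [8] | 0.866 | no guarantee | no guarantee |
| Optimal rate $\rho$ | 0.828 | 0.971 | 0.994 |

## 4 Other Classes of Operators

Suppose first that $\mathcal T$ is affine with a self-adjoint linear part. This covers reversible chains. After rescaling, it is also the problem of minimizing a quadratic with condition number at most $(1+\gamma)/(1-\gamma)$. The next theorem therefore gives the optimal rate for quadratics that is asked for in [6].

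**Theorem 4.** *For affine $\gamma$-contractions with self-adjoint linear part, Theorem 2 holds with $p$, $\rho$ and $h_j$ defined from the set*
$$\{\lambda u:\ \lambda\in[1-\gamma,1+\gamma],\ |u-1|\le\alpha\}$$
*in place of $\mathcal O$.*

In the other direction, the analyses in [1, 8] only use the inequality $\|\mathcal TV-V^*\|\le\gamma\|V-V^*\|$. We call a map with this property a *quasi-contraction*. For this larger class, their angle condition is necessary for any progress.

**Theorem 5.** *Let $\theta=\min\{\pi/2,\ \arcsin\gamma+\arcsin\alpha\}$. The minimax error of deterministic algorithms over quasi-contractions is exactly $\sin^N\theta$.*

A Lipschitz assumption does not remove the threshold. The following class is the one for which the extragradient method is analysed in [3].

**Theorem 6.** *Consider $L$-Lipschitz maps $F$ on $\ell^2$ with $F(x^*)=0$, $\|x^*\|\le1$ and $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$. Suppose that $F$ is observed with relative error $\alpha$. There is a universal constant $C_0$ such that, if $C_0\sqrt{\mu/L}\le\alpha<1$, the randomized minimax error equals $1$ for every $N$.*

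The tolerance of order $\sqrt{\mu/L}$ proved in [3] is therefore optimal among all methods with dimension-free guarantees.

## 5 Discussion

We have determined the exact rate at which a Hilbert space contraction can be solved from residuals with relative error. Comparing Theorems 2 and 5 shows where the gain over the angle condition comes from: it uses the contraction between pairs of iterates, which a one-step analysis discards.

The algorithm stores all past answers and needs upper bounds on $\gamma$ and $\alpha$. We do not know how much memory is necessary, or the best value of $C$. The lower bounds are dimension-free, and do not exclude faster methods in a fixed dimension.

If $F$ is $\mu$-strongly monotone and $L$-Lipschitz, then $I-(\mu/L^2)F$ is a contraction. Algorithm 1 therefore solves such equations at every $\alpha<1$. We do not claim that its rate is optimal for this subclass, or for non-quadratic convex minimization.

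# Appendix

We begin with the properties of the oval that are used in both directions of the main theorem.

## 6 The Oval and Its Multiplier

**Proof of Lemma 1.** Expanding the square shows that $\|g-f\|\le\alpha\|f\|$ holds exactly when $f$ lies in the ball with centre $g/a$ and radius $\alpha\|g\|/a$. This ball meets the ball with centre $z$ and radius $\gamma\|z\|$ if and only if
$$\|g-az\|\le\alpha\|g\|+a\gamma\|z\|.$$
Squaring and dividing by $a$ gives (2).

Now take $z=1$ and $g=\sqrt{ab}\,e^{x+iy}$ in $\mathbb C$, with $|y|\le\pi$. Then (2) becomes $\sqrt{ab}\cosh x\le\alpha\gamma+\cos y$. This is the region between two graphs over $|y|\le\arcsin\alpha+\arcsin\gamma<\pi$, which meet at the endpoints. In this range, the gradient of $\sqrt{ab}\cosh x-\cos y$ vanishes only at the interior point $(0,0)$. Hence the boundary is an analytic Jordan curve. Setting $y=0$ gives $\xi_\pm$. ∎

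Every $\xi\in\partial\mathcal O$ therefore satisfies
$$|\xi-a|=\alpha|\xi|+a\gamma,\qquad |\xi|^2-2\,\mathrm{Re}\,\xi+ab=2\alpha\gamma|\xi|. \tag{6}$$
The disc $|\lambda-1|\le\gamma$ and the segment between $a$ and $b$ lie in the interior of $\mathcal O$.

**Lemma 7.** *For $\xi\in\partial\mathcal O$, let $m=\alpha|\xi|/\gamma$ and $\lambda=(\xi+m)/(a+m)$. For all $z,f$ in a complex Hilbert space,*
$$\|\xi z-f\|^2-\alpha^2\|f\|^2+m\left(\|z-f\|^2-\gamma^2\|z\|^2\right)=(a+m)\|f-\lambda z\|^2. \tag{7}$$
*Moreover, $|1-\lambda|=\gamma$ and $|\xi-\lambda|=\alpha|\lambda|$.*

*Proof.* The left side equals
$$(a+m)\|f\|^2-2\,\mathrm{Re}\langle f,(\xi+m)z\rangle+(|\xi|^2+mb)\|z\|^2.$$
By (6),
$$\begin{aligned}(a+m)(|\xi|^2+mb)-|\xi+m|^2&=m(|\xi|^2-2\,\mathrm{Re}\,\xi+ab)-\alpha^2|\xi|^2-\gamma^2m^2\\&=-(\alpha|\xi|-\gamma m)^2=0,\end{aligned}$$
which proves (7). Also $|1-\lambda|=|\xi-a|/(a+m)=\gamma$ by (6). Taking $z=1$ and $f=\lambda$ in (7) gives the last claim. ∎

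The next lemma is the central step.

**Lemma 8.** *There are numbers $\omega_j>0$ such that, on the unit circle,*
$$|p(\zeta)|=\omega_0-\sum_{j\ge1}\omega_j(\zeta^j+\zeta^{-j}),\qquad\text{and}\qquad\omega_0=\sum_{j\ge1}\omega_j(\rho^j+\rho^{-j}).$$

*Proof.* Define $S(\xi)=\sqrt\xi\,\sqrt{(\xi-a)(\xi-b)}$. The first root is the principal one. The second is cut along the segment between $a$ and $b$, and is asymptotic to $\xi$ at infinity.

Let $\xi\in\partial\mathcal O$ and $r=|\xi|$. Substituting $2\,\mathrm{Re}\,\xi=\xi+r^2/\xi$ in (6) gives
$$(\xi-1)r^2-2\alpha\gamma\xi r+\xi(ab-\xi)=0.$$
We complete the square and use $1+ab-\alpha^2\gamma^2=a+b$ to obtain
$$\big((\xi-1)r-\alpha\gamma\xi\big)^2=\xi(\xi-a)(\xi-b).$$
The function $S$ is continuous and nonzero on the connected curve $\partial\mathcal O$. At $\xi_+$ it is positive, and the bracket equals $\xi_+(\alpha+\gamma)>0$. Hence
$$(\xi-1)|\xi|-\alpha\gamma\xi=S(\xi)\qquad(\xi\in\partial\mathcal O). \tag{8}$$

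It follows that $|p|$ agrees on the unit circle with
$$M(\zeta)=\frac{\alpha\gamma\,p(\zeta)+S(p(\zeta))}{p(\zeta)-1}.$$
The function $M$ is analytic in the disc with the slit $[0,\rho]$ removed. It is $O(|\zeta|^{-1/2})$ near $0$, and tends to $0$ at $\rho$.

Since $p$ is increasing on $(0,\rho)$, it maps the upper side of the slit to the upper side of the negative axis. For $0<s<\rho$ and $x=-p(s)$, we have $S(-x+i0)=-i\sqrt{x(x+a)(x+b)}$. Therefore
$$\sigma(s):=\mathrm{Im}\,M(s+i0)=\frac{\sqrt{x(x+a)(x+b)}}{1+x}>0,$$
and $M(s-i0)$ is the conjugate of $M(s+i0)$. Shrinking the unit circle onto the slit gives, for $j\ge1$,
$$\frac1{2\pi i}\oint M(\zeta)\zeta^{j-1}d\zeta=-\frac1\pi\int_0^\rho\sigma(s)s^{j-1}ds=:-\omega_j<0.$$

The function $|p|$ is real and invariant under $\zeta\mapsto\bar\zeta$, so its Fourier coefficients at $j$ and $-j$ coincide. This proves the first formula. The same series is the Laurent expansion of $M$ in $\rho<|\zeta|<1$. Letting $\zeta$ decrease to $\rho$ along the real axis proves the second formula by monotone convergence. ∎

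## 7 Proof of Theorem 2

We first prove the upper bound. Put
$$z_k=V_k-V^*,\quad f_k=-e_{V_k},\quad g_k=-\psi_k,\quad y_k=\mathcal TV_k-V^*=z_k-f_k,\quad w_k=g_k-f_k.$$
Fix $N$, and continue the algorithm forever with exact answers at all steps $k\ge N$. This leaves $V_0,\dots,V_N$ unchanged, and gives $w_k=0$ for $k\ge N$.

Let $Z(\zeta)=\sum_{k\ge0}\rho^{-k}z_k\zeta^k$, and define $F,G,Y,W$ in the same way. By (3), the algorithm satisfies $Z=z_0/(1-\zeta/\rho)+G/p$ as formal series. Since $G=F+W$, this is
$$pZ-F=W+qz_0,\qquad q(\zeta)=\frac{p(\zeta)}{1-\zeta/\rho}=\sum_{k\ge-1}q_k\zeta^k. \tag{9}$$
Because $p(\rho)=0$, the only singularity of $q$ in the closed disc is the simple pole at $0$. In particular, $\|q\|_1=\sum|q_k|$ is finite. We also write $\|q\|_2^2=\sum q_k^2$.

Lemma 9 below shows that all these series converge in $L^2$ of the circle. Apply (7) with $\xi=p(\zeta)$, $z=Z(\zeta)$ and $f=F(\zeta)$, and average over the circle. The right side is nonnegative, and the term containing $m$ is nonpositive by Lemma 10. Hence
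$$\alpha^2\int\|F\|^2\le\int\|W+qz_0\|^2. \tag{10}$$

Let $u_k=\alpha\rho^{-k}\|f_k\|$. By (1), we have $\rho^{-k}\|w_k\|\le u_k$. Parseval's identity turns (10) into
$$\sum_{k\ge0}u_k^2\le\sum_{k=0}^{N-1}u_k^2+2\|z_0\|\sum_{k=0}^{N-1}|q_k|u_k+\|q\|_2^2\|z_0\|^2 .$$
Cancelling the first $N$ terms and dropping those with $k>N$ leaves
$$u_N^2\le\|q\|_2^2\|z_0\|^2+2\|z_0\|\sum_{k=0}^{N-1}|q_k|u_k .$$
This involves only $V_0,\dots,V_N$, so it holds for the original run at every $N$.

Define $s_N=\|z_0\|\big(\|q\|_2+\sum_{k=0}^{N-1}|q_k|\big)$. Then $s_{k+1}^2\ge s_k^2+2\|z_0\||q_k|s_k$, so induction gives $u_N\le s_N$. Since $\|f_N\|\ge(1-\gamma)\|z_N\|$, we get
$$\|z_N\|\le\frac{s_N\,\rho^N}{\alpha(1-\gamma)}.$$
The estimate $s_N\le2\|q\|_1\|z_0\|$ gives the constant $C$. The other bound follows from $s_N\le(1+\sqrt N)\|q\|_2\|z_0\|$ and from $|q|\le4/(1-\rho)$ on the circle.

The lower bounds are proved in Section 7.3.

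### 7.1 Bounding the Growth of the Iterates

**Lemma 9.** *If $w_k=0$ for $k\ge N$, then $\sum_k\rho^{-2k}\|z_k\|^2<\infty$.*

*Proof.* Substituting $F=Z-Y$ in (9) gives
$$Z=\frac{qz_0+W}{p-1}-\frac{Y}{p-1}.$$
The disc $|\lambda-1|\le\gamma$ lies in the interior of $\mathcal O$. Hence $1/(p-1)$ is analytic on the closed unit disc and is bounded there by some $c<1/\gamma$. The first term is also analytic on the closed disc, because $W$ is a polynomial. Let $B$ be its $L^2$ norm.

Let $\|\cdot\|_{(n)}$ denote the $\ell^2$ norm of the coefficients of degree at most $n$. Those coefficients of $Y/(p-1)$ depend only on the corresponding coefficients of $Y$. Therefore
$$\|Z\|_{(n)}\le B+c\|Y\|_{(n)}\le B+c\gamma\|Z\|_{(n)},$$
and $\|Z\|_{(n)}\le B/(1-c\gamma)$ for every $n$. ∎

### 7.2 Bounding the Contraction Terms

**Lemma 10.** *Under the same condition, $\int|p|\,\big(\|Y\|^2-\gamma^2\|Z\|^2\big)\le0$.*

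*Proof.* Let $D_{kl}=\langle y_k,y_l\rangle-\gamma^2\langle z_k,z_l\rangle$. Contraction between $V_k$ and $V^*$ gives $D_{kk}\le0$. Contraction between $V_k$ and $V_l$ gives $D_{kk}+D_{ll}\le2D_{kl}$. By Lemma 8 and Parseval's identity, the integral equals
$$\omega_0\sum_k\rho^{-2k}D_{kk}-\sum_{k\ne l}\omega_{|k-l|}\rho^{-k-l}D_{kl}.$$
This is at most
$$\sum_k\rho^{-2k}D_{kk}\Big(\omega_0-\sum_{l\ge0,\ l\ne k}\omega_{|k-l|}\rho^{k-l}\Big).$$
All the sums converge absolutely by Lemmas 8 and 9. Each bracket is nonnegative by the second formula of Lemma 8, so the total is nonpositive. ∎

### 7.3 Bounding the Error from Below

**The hard instance.** Let $\mathcal L$ be the real Hilbert space of $L^2$ functions on the circle with real Fourier coefficients. It has the orthonormal basis $\phi_j=\zeta^{-j}$, $j\in\mathbb Z$. Let $\mathcal L_k$ be the closed span of $\{\phi_j:j\le k\}$, and put
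$$x^*=\frac{\sqrt{1-\rho^2}}{\zeta-\rho}=\sqrt{1-\rho^2}\sum_{j\ge1}\rho^{j-1}\phi_j .$$
Then $\|x^*\|=1$, and the distance from $x^*$ to $\mathcal L_N$ is $\rho^N$.

Let $\lambda(\zeta)$ be given by Lemma 7 at $\xi=p(\zeta)$. It is continuous and satisfies $\lambda(\bar\zeta)=\overline{\lambda(\zeta)}$, so multiplication by $\lambda$ acts on $\mathcal L$. Define
$$F_0(x)=\lambda\cdot(x-x^*),\qquad \mathcal T_0x=x-F_0(x),\qquad G_0(x)=p\cdot(x-x^*).$$
By Lemma 7, $\mathcal T_0$ is an affine $\gamma$-contraction with fixed point $x^*$, and $-G_0(x)$ is an admissible answer at every $x$.

Multiplication by $p$ maps $\mathcal L_k$ into $\mathcal L_{k+1}$. We also have $px^*\in\mathcal L_1$, because the zero of $p$ cancels the pole of $x^*$. Hence
$$G_0(\mathcal L_k)\subseteq\mathcal L_{k+1}\qquad(k\ge0). \tag{11}$$
A method that stays in the span of its answers thus ends in $\mathcal L_N$. Its error is at least $\rho^N$, whatever it knows about $\mathcal T_0$.

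**Arbitrary randomized algorithms.** We hide the basis vectors in random directions, as in [4, 19]. Fix $\alpha_0<\alpha$ and use the instance above for $(\gamma,\alpha_0)$, with rate $\rho_0$.

Let $\mathcal H=\mathcal L\otimes\mathbb R^d$, which is isometric to $\ell^2$, and let $\mathbf 1_i$ be the coordinate vectors of $\mathbb R^d$. Draw $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,d\}$, and put $i_j=1$ for $j\le0$. Define the isometry $U\phi_j=\phi_j\otimes\mathbf 1_{i_j}$ and the contraction $\mathcal Tx=U\mathcal T_0(U^*x)$. Its fixed point is $Ux^*$. With $y=U^*x$, its residual is the orthogonal sum
$$f=x-\mathcal Tx=UF_0(y)+(x-Uy).$$

Call the queries $x_0,\dots,x_{N-1}$ and the output $x_N$. For $x=x_k$, let $y'$ be the projection of $y$ onto $\mathcal L_k$. The *proposed answer* at $x_k$ is $-g$, where
$$g=UG_0(y')+x-Uy'.$$
By (11), this depends only on $x$ and $i_1,\dots,i_{k+1}$. We have
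$$g-f=U\big[G_0(y)-F_0(y)+(1-p)(y-y')\big].$$
Since $|1-p|\le3$ on the circle,
$$\|g-f\|\le\alpha_0\|f\|+3\|y-y'\|. \tag{12}$$

Consider the run in which every proposed answer is given. In that run, $x_k$ is independent of $(i_j)_{j>k}$. If $X$ is the norm of the blocks of $x_k$ with index $j>k$, then $\mathbb E[\|y-y'\|^2\mid x_k]=X^2/d$. By Markov's inequality, $\|y-y'\|^2\le X^2/\sqrt d$ except with probability $1/\sqrt d$. We also have $\|x-Uy\|^2\ge X^2-\|y-y'\|^2$. So with probability at least $1-(N+1)/\sqrt d$, for all $k\le N$,
$$\|y-y'\|\le\delta\|x-Uy\|,\qquad\delta=(\sqrt d-1)^{-1/2}. \tag{13}$$

Take $d$ so large that $3\delta\le\alpha-\alpha_0$. Let the actual oracle give the proposed answer when it is admissible, and the exact answer otherwise. On the event (13), all proposed answers are admissible by (12), so the two runs coincide. On that event the output satisfies
$$\rho_0^N\le\|y'-x^*\|\le\|y-x^*\|+\delta\|x_N-Uy\|\le(1+\delta)\|x_N-Ux^*\|.$$
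Averaging over $U$ gives
$$E_N\ge\Big(1-\frac{N+1}{\sqrt d}\Big)\frac{\rho_0^N}{1+\delta}.$$
Let $d\to\infty$, and then let $\alpha_0\to\alpha$, using the continuity in Theorem 3. This completes the proof of Theorem 2. ∎

## 8 Proof of Theorem 3

The connection between Cartesian ovals and elliptic integrals is classical [20], and we derive the part that we need.

The map $p$ takes the slit disc $\{|\zeta|<1\}\setminus[0,\rho]$ onto the ring domain $\Omega=\mathbb C\setminus(\mathcal O\cup(-\infty,0])$. The slit disc is the Grötzsch ring. It is conformally equivalent to an annulus with ratio of radii $e^\tau$, where
$$\tau=\frac\pi2\,\frac{K(\sqrt{1-\rho^2})}{K(\rho)},$$
and this is a continuous, strictly decreasing function of $\rho$ [21]. We compute $\tau$ from $\Omega$.

The gradient of $|\xi|^2-2\alpha\gamma|\xi|-2\,\mathrm{Re}\,\xi$, written as a complex number, is $2\xi-2\alpha\gamma\xi/|\xi|-2$. By (8), it equals $2S(\xi)/|\xi|$ on $\partial\mathcal O$. Thus $S$ is normal to the oval, and $d\xi/S(\xi)$ is purely imaginary along it. Consequently
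$$v(\xi)=-\mathrm{Re}\int_0^\xi\frac{d\xi'}{S(\xi')}$$
is single-valued and harmonic in $\Omega$, and is constant on $\partial\mathcal O$. Integrating along $[0,\xi_-]$ shows that the constant is $I_1$.

The function $S$ is imaginary on both sides of the negative axis, and $1/S=O(|\xi|^{-3/2})$ at infinity. So $v$ is bounded and vanishes on the other boundary component. Deforming $\partial\mathcal O$ onto the two sides of the negative axis shows that the conjugate of $v$ has period $2I_0$ in absolute value. On the annulus, a harmonic function with boundary values $0$ and $I_1$ has conjugate period $2\pi I_1/\tau$. Hence $\tau=\pi I_1/I_0$, which is (4).

For (5), we use $K(k)=\log(4/k')+O(k'^2\log(1/k'))$ as $k'=\sqrt{1-k^2}\to0$. As $b\to0$,
$$\sqrt a\,I_0=2K\big(\sqrt{1-b/a}\big)=\log\frac{16a}b+o(1).$$
Substituting $x=bs$ gives
$$\sqrt a\,I_1=\int_0^{(1-\alpha)/(1+\gamma)}\frac{ds}{\sqrt{s(1-s)(1-bs/a)}}=\arccos\alpha+O(b).$$
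So $\rho\to1$, and the reciprocal of (4) becomes
$$\frac1\pi\log\frac{16}{1-\rho^2}=\frac{\log(16a/b)}{2\arccos\alpha}+o(1).$$
Exponentiating gives (5). ∎

## 9 Proofs for the Other Classes

### 9.1 Proof of Theorem 4

The new set is the convex hull of two discs in the open right half-plane. Its boundary is rectifiable, so $p$ is continuous up to the circle and its Laurent coefficients are absolutely summable [22]. Hence $\|q\|_1<\infty$. The number $\rho$ is continuous in $\alpha$ by Carathéodory's kernel theorem [22].

A boundary point $\xi$ satisfies $|\xi-\lambda|\ge\alpha\lambda$ for all $\lambda\in[1-\gamma,1+\gamma]$. Equality holds at the unique minimizer $\lambda(\xi)$ of $|\xi-\lambda|^2-\alpha^2\lambda^2$ on that interval.

For the upper bound, we have $f_k=Az_k$, where $A$ is self-adjoint with spectrum in the interval. The interval lies in the interior of the set, so $Z=(p-A)^{-1}(W+qz_0)$ is bounded and analytic in the disc. The spectral theorem gives $\|pZ-AZ\|\ge\alpha\|AZ\|$ on the circle. This yields (10), and the rest of the proof is unchanged.

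For the lower bound, we use $\lambda(p(\zeta))$ in Section 7.3. This function is real, continuous and invariant under $\zeta\mapsto\bar\zeta$. Therefore both $\mathcal T_0$ and $\mathcal T$ have self-adjoint linear parts. ∎

### 9.2 Proof of Theorem 5

Let $s=\sqrt{ab}$, so that $\cos\theta=\max\{0,s-\alpha\gamma\}$.

If $\theta=\pi/2$, the output $0$ gives the upper bound. Otherwise let $\eta=\cos\theta/s$ and iterate $V\leftarrow V+\eta\psi$. The vectors $z=V-V^*$ and $g=-\psi$ satisfy (2). Together with $2s\|g\|\|z\|\le\|g\|^2+s^2\|z\|^2$, this gives $\eta(\|g\|^2+s^2\|z\|^2)\le2\langle g,z\rangle$. Hence
$$\|z-\eta g\|^2\le(1-\eta^2s^2)\|z\|^2=\sin^2\theta\,\|z\|^2 .$$

For the lower bound, call the queries $x_0,\dots,x_{N-1}$ and the output $x_N$. After seeing $x_k$, choose a unit vector $u_{k+1}$ orthogonal to $x_0,\dots,x_k$ and $u_1,\dots,u_k$. The fixed point will be the unit vector
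$$V^*=\sum_{j=1}^Nc_ju_j+\sin^N\theta\;u_{N+1},\qquad c_j=\cos\theta\,\sin^{j-1}\theta .$$

At query $x_k$, let $z=x_k-V^*$ and $w=x_k-\sum_{j\le k+1}c_ju_j$. Both $w$ and $\|z\|^2=\|w\|^2+\sin^{2k+2}\theta$ are already determined. Since $\|w\|\ge c_{k+1}$, we have $\|w\|\ge\cos\theta\,\|z\|$.

Answer $-g$, where $g=s\|z\|w/\|w\|$, using the direction $u_{k+1}$ if $w=0$. A repeated query receives its earlier answer. Then $\|g\|=s\|z\|$ and $\langle g,z\rangle\ge s\cos\theta\,\|z\|^2$, so (2) holds.

Take the vector $f$ from Lemma 1 and set $\mathcal Tx_k=x_k-f$. Set $\mathcal Tx=V^*$ at all other points. This is a quasi-contraction for which all the answers are admissible, and $\|x_N-V^*\|\ge\sin^N\theta$. ∎

### 9.3 Proof of Theorem 6

Benyamini and Sternfeld [23] proved that the unit sphere of every infinite-dimensional normed space is a Lipschitz retract of the unit ball. Extend such a retraction of $\ell^2$ by the identity outside the ball. This gives a map $Q$ with $\|Q(x)\|=\max\{1,\|x\|\}$ and a universal Lipschitz constant $c\ge1$.

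Let $C_0=18\sqrt{2c}$, $\ell=L/(2c)$ and $\kappa=\sqrt{\mu/\ell}$, so that $18\kappa\le\alpha$. Put $r=\kappa/2$ and $G(x)=\ell r\,Q(x/r)$. For a unit vector $u$, let $\Pi$ be the orthogonal projection onto $u^\perp$, and define
$$F(x)=\Pi G(x)+2\mu(x-u).$$

We check that $F$ belongs to the class, with $x^*=u$. It vanishes at $u$ and has Lipschitz constant at most $L/2+2\mu\le L$. If $\|x\|\ge r$, then $\langle\Pi G(x),x-u\rangle=\ell\|\Pi x\|^2\ge0$. If $\|x\|<r$, then
$$\langle\Pi G(x),x-u\rangle\ge-\ell r^2=-\mu/4\ge-\mu\|x-u\|^2.$$
In both cases $\langle F(x),x-u\rangle\ge\mu\|x-u\|^2$.

Next, $\|G(x)\|\ge\ell r(1+\|x\|)/2$, so $2\mu\|x-u\|\le8\kappa\|G(x)\|$. Whenever $|\langle G(x),u\rangle|\le\kappa\|G(x)\|$, it follows that
$$\|G(x)-F(x)\|\le9\kappa\|G(x)\|\le\tfrac\alpha2\|G(x)\|.$$
This implies $\|F(x)\|\ge\|G(x)\|/2$, and so $G(x)$ has relative error at most $\alpha$.

Draw $u$ uniformly from $d$ orthonormal vectors. The oracle returns $G(x)$ when its relative error is at most $\alpha$, and $F(x)$ otherwise. The run in which every answer is $G(x)$ does not depend on $u$. By Markov's inequality, with probability tending to $1$ as $d\to\infty$, all $N$ answers in that run satisfy the condition above and its output satisfies $|\langle\hat x,u\rangle|\le d^{-1/4}\|\hat x\|$. On this event the actual run is the same, and $\|\hat x-u\|^2\ge1-d^{-1/2}$. The minimax error is therefore at least $1$, and the output $0$ attains this value. ∎

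## References

[1] R. Parr, C. Painter-Wakefield, L. Li and M. Littman. Analyzing feature generation for value-function approximation. *ICML*, 2007.

[2] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[3] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov and A. Gasnikov. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

[4] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[6] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[7] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 1999.

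[8] A. Geramifard, T. J. Walsh, N. Roy and J. P. How. Batch-iFDD for representation expansion in large MDPs. *UAI*, 2013.

[9] E. de Klerk, F. Glineur and A. B. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM Journal on Optimization*, 2020.

[10] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

[11] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 2022.

[12] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.

[13] R. A. Freeman. Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates. *American Control Conference*, 2018.

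[14] W. Niethammer and R. S. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numerische Mathematik*, 1983.

[15] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

[16] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

[17] R. T. Farouki, H. P. Moon and B. Ravani. Minkowski geometric algebra of complex sets. *Geometriae Dedicata*, 2001.

[18] X. Huang, E. K. Ryu and W. Yin. Tight coefficients of averaged operators via scaled relative graph. *Journal of Mathematical Analysis and Applications*, 2020.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[20] A. G. Greenhill. *The Applications of Elliptic Functions*. Macmillan, 1892.

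[21] O. Lehto and K. I. Virtanen. *Quasiconformal Mappings in the Plane*. Springer, 1973.

[22] Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

[23] Y. Benyamini and Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proceedings of the American Mathematical Society*, 1983.
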